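# FINITE TERMINATION OF A GENERALIZED CUTTING PLANE METHOD BY MEANS OF MONOTONE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doagooei and Tammer proved that their smoothed cutting plane method on a compact set terminates if the slopes of the cuts are bounded and the tolerances decrease geometrically. We give a short proof based on the convergence of a bounded monotone sequence. It needs no bound on the slopes and allows any nonincreasing tolerances tending to zero. An example shows that the stopping test does not guarantee the accuracy announced with it. For bounded slopes and vanishing tolerances, a modified test is met after finitely many iterations and does guarantee this accuracy.

2020 *Mathematics Subject Classification.* 90C26, 65K05.

*Key words and phrases.* Cutting plane method, minimum-type subgradient, abstract convexity, finite termination, stopping criterion.

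## 1. Introduction

A cutting plane method replaces an objective function by the maximum of finitely many minorants, minimizes this model, and adds a minorant which is exact at the point found. For convex problems the method goes back to Cheney and Goldstein [2] and Kelley [5]. Nonconvex minorants are used in Lipschitz optimization [6, 10] and in abstract convexity [7, 8], notably in the cutting angle method [1].

Doagooei and Tammer [3] take as minorants the minimum-type subgradients of [9]. They smooth the model as in [11] and minimize it only approximately. The resulting algorithm is called GCPMwAU. Their main result [3, Theorem 4.4] states that it terminates after finitely many iterations, provided that the slopes of all the minorants have a common bound and the tolerances satisfy $0\le\epsilon_{k+1}\le\rho\epsilon_k$ for some $\rho\in(0,1)$. Their proof establishes equicontinuity of the minorants and then of the smoothed models, invokes a general convergence theorem of Pallaschke and Rolewicz [7, Theorem 9.1.1'], and passes to a subsequence of the iterates. We know of no other proof.

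In this paper we show that none of these steps is needed. The stopping test compares two consecutive model values. Up to errors tending to zero, these values form a bounded nondecreasing sequence. They therefore converge, and the test is eventually met. This proves the theorem without the bound on the slopes and for any nonincreasing tolerances tending to zero.

The ingredients are not new. Monotonicity of the lower bounds is a standard feature of cutting plane methods; see [5] and, for recent uses, [4, Section 2] and [10, Theorem 2.7]. The smoothing estimate is from [11], and we include its proof. Our contribution is to observe that these two facts alone give the theorem of [3].

The paper is organized as follows. Section 2 contains the notation and the smoothing estimate. In Section 3, we state the algorithm, prove the theorem and bound the number of iterations. Section 4, on which the proof does not depend, concerns accuracy. There we prove convergence to the global minimum for bounded slopes, treat two other stopping tests, and close with two examples.

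## 2. Preliminaries

Throughout, $C\subset\mathbb R^n$ is a nonempty compact set and $f$ is a real-valued function on $C$. A *cut at* $z\in C$ is a function

$$h(x)=\min_{1\le j\le n+1}\big(\langle a_j,x\rangle+\alpha_j\big),\qquad a_j\in\mathbb R^n,\ \alpha_j\in\mathbb R,$$

such that $h\le f$ on $C$ and $h(z)=f(z)$. The vectors $a_j$ are its *slopes*. Every element of the set $\partial^*_{\mathcal H_{n+1}}f(z)$ of minimum-type subgradients used in [3] is a cut at $z$, after repeating an affine piece if necessary.

We assume that $f$ has a cut at each point of $C$, so that the algorithm is defined. In [3], the cuts are supplied by continuity and degree-one calmness of $f$. We do not use these two properties. As the supremum of its cuts, $f$ is lower semicontinuous on $C$, and we write $f_*:=\min_C f$.

Given functions $h_i=\min_{1\le j\le n+1}(\langle a_{ij},\cdot\rangle+\alpha_{ij})$ for $i=0,\dots,k$, and a number $p_k>0$, set

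$$\psi_k:=\max_{0\le i\le k}h_i,\qquad \delta_k:=\frac{\ln\big((k+1)(n+1)\big)}{p_k},$$

and

$$\Phi_k(x):=\frac1{p_k}\ln\sum_{i=0}^k\frac{n+1}{S_i(x)},\qquad\text{where}\quad S_i(x):=\sum_{j=1}^{n+1}e^{-p_k(\langle a_{ij},x\rangle+\alpha_{ij})}. \tag{2.1}$$

This is the smoothed model of [3], with its additive constant moved inside the logarithm.

**Lemma 2.1** ([11], Proposition 2.1)**.** *We have $\psi_k\le\Phi_k\le\psi_k+\delta_k$ on $\mathbb R^n$.*

*Proof.* The largest of the $n+1$ terms of $S_i$ is $e^{-p_kh_i}$. Hence

$$e^{p_kh_i}\le\frac{n+1}{S_i}\le(n+1)e^{p_kh_i}.$$

Summing over $i$ gives $e^{p_k\psi_k}\le e^{p_k\Phi_k}\le(k+1)(n+1)e^{p_k\psi_k}$. Now take logarithms. $\square$

## 3. The inexact cutting plane method and its finite termination

We first recall the method of [3, Algorithm 3].

**Algorithm 1.** (GCPMwAU)

**Step 0.** Fix $\sigma>0$, $\epsilon_0\ge0$ and $x_0\in C$. Put $k:=0$.

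**Step 1.** Take a cut $h_k$ at $x_k$, with slopes $a_{k1},\dots,a_{k,n+1}$.

**Step 2.** Take $p_k>0$ so large that $\delta_k<1/(k+1)$, and form $\Phi_k$ by (2.1).

**Step 3.** Take $x_{k+1}\in C$ with $\Phi_k(x_{k+1})\le\inf_C\Phi_k+\epsilon_k$.

**Step 4.** If $k\ge1$ and

$$|\Phi_k(x_{k+1})-\Phi_{k-1}(x_k)|\le\sigma-\frac1k, \tag{3.1}$$

stop and return $x_k$. Otherwise take $\epsilon_{k+1}\in[0,\epsilon_k]$, increase $k$ by one and go to Step 1.

In [3], the point $x_{k+1}$ is denoted by $y^*$, and Step 2 also requires $\delta_k<\epsilon_k$. Omitting this requirement only admits more runs. The test is skipped for $k=0$, where it is undefined. We write

$$m_k:=\min_C\psi_k,\qquad v_k:=\Phi_k(x_{k+1}),\qquad \eta_k:=\delta_k+\epsilon_k.$$

The following theorem contains [3, Theorem 4.4], because $0\le\epsilon_{k+1}\le\rho\epsilon_k$ with $0<\rho<1$ forces $\epsilon_k\to0$.

**Theorem 3.1.** *If the tolerances are chosen so that $\epsilon_k\to0$, then Algorithm 1 terminates after finitely many iterations.*

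*Proof.* Suppose that it runs forever. Since $\psi_k\le\psi_{k+1}\le f$ on $C$, the sequence $(m_k)$ is nondecreasing and bounded above by $f_*$, so it converges. By Lemma 2.1 and Step 3,

$$m_k\le v_k\le\inf_C\Phi_k+\epsilon_k\le m_k+\eta_k. \tag{3.2}$$

As $\eta_k\to0$, the sequence $(v_k)$ converges too. Thus the left side $|v_k-v_{k-1}|$ of (3.1) tends to $0$, while the right side tends to $\sigma>0$. Hence (3.1) holds for large $k$, a contradiction. $\square$

Inequality (3.2) holds at every iteration of any run, and it also bounds the length of the run.

**Proposition 3.2.** *Let $K\ge1$ be an integer with $2/K+\epsilon_{K-1}\le\sigma/2$. Then Algorithm 1 stops at an index*

$$k\le K+\frac{2(f_*-m_0)}{\sigma}.$$

*Proof.* For $k\ge K$, both $\eta_{k-1}$ and $\eta_k$ are at most $1/K+\epsilon_{K-1}$. By (3.2) and $m_{k-1}\le m_k$,

$$|v_k-v_{k-1}|\le m_k-m_{k-1}+\frac1K+\epsilon_{K-1}.$$

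If (3.1) fails at such a $k$, it follows that $m_k-m_{k-1}>\sigma-2/K-\epsilon_{K-1}\ge\sigma/2$. All the $m_k$ lie in $[m_0,f_*]$, so this happens at most $2(f_*-m_0)/\sigma$ times. $\square$

## 4. Convergence analysis and stopping criteria

In this section, we address two further points in [3].

First, the proof in [3] asserts along the way that the limit points of the iterates are global minimizers. It then ends by estimating $|\Phi_k(x_k)-\Phi_{k-1}(x_k)|$ along a subsequence, which is not the quantity in (3.1). This suggests a second reading of the stopping test, namely

$$|\Phi_k(x_k)-\Phi_{k-1}(x_k)|\le\sigma-\frac1k. \tag{4.1}$$

We prove the assertion about limit points, and termination for this reading, under the hypotheses of [3].

Secondly, the description of Step 4 in [3] announces that, on stopping,

$$|\Phi_{k-1}(x_k)-f_*|<\sigma-\epsilon_k. \tag{4.2}$$

This is not part of the statement of [3, Theorem 4.4], and Example 4.3 shows that it can fail. It does hold for the test

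$$|f(x_k)-\Phi_{k-1}(x_k)|+\eta_{k-1}<\sigma-\epsilon_k, \tag{4.3}$$

which is a version of the usual comparison of an upper bound with a lower bound.

The next proof is the classical compactness argument for cutting planes [5]; compare [4, Theorems 2.3 and 2.4] and [10, Theorems 2.7 and 2.8].

**Theorem 4.1.** *Let Algorithm 1 run without a stopping test. Assume that $\epsilon_k\to0$ and that $\|a_{kj}\|\le M$ for all $k$ and $j$. Then $f(x_k)$, $\Phi_{k-1}(x_k)$ and $\Phi_k(x_k)$ all converge to $f_*$, and every limit point of $(x_k)$ minimizes $f$ over $C$.*

*Proof.* For $k\ge1$, let $x_i$ be a point nearest to $x_k$ among $x_0,\dots,x_{k-1}$, and put $d_k:=\|x_k-x_i\|$. Then $d_k\to0$. Otherwise the compact set $C$ would contain infinitely many points whose mutual distances exceed a positive constant.

Every cut $h_k$ is $M$-Lipschitz, and $h_k(x_i)\le f(x_i)=h_i(x_i)$. Therefore

$$f(x_k)=h_k(x_k)\le h_i(x_i)+Md_k\le h_i(x_k)+2Md_k.$$

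By Lemma 2.1, $h_i(x_k)\le\Phi_{k-1}(x_k)=v_{k-1}$. Together with (3.2), this gives

$$f_*\le f(x_k)\le v_{k-1}+2Md_k\le f_*+\eta_{k-1}+2Md_k.$$

Hence $f(x_k)\to f_*$ and $v_{k-1}\to f_*$. Since $\psi_k(x_k)=f(x_k)$, Lemma 2.1 also gives $\Phi_k(x_k)\to f_*$. The last assertion follows from the lower semicontinuity of $f$ on $C$. $\square$

**Corollary 4.2.** *Assume that $\epsilon_k\to0$ and that the slopes have a common bound. If (3.1) is replaced by (4.1) or by (4.3), then Algorithm 1 terminates after finitely many iterations. With the test (4.3), the returned point satisfies both (4.2) and $f(x_k)-f_*<\sigma-\epsilon_k$.*

*Proof.* In an infinite run, the left sides of (4.1) and (4.3) would tend to $0$ by Theorem 4.1, and their right sides would tend to $\sigma$. So both versions terminate.

By (3.2), $v_{k-1}-\eta_{k-1}\le f_*\le f(x_k)$. Consequently,

$$0\le f(x_k)-f_*\le f(x_k)-v_{k-1}+\eta_{k-1}\quad\text{and}\quad-\eta_{k-1}\le f_*-v_{k-1}\le f(x_k)-v_{k-1}.$$

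Thus $f(x_k)-f_*$ and $|v_{k-1}-f_*|$ are both bounded by the left side of (4.3). $\square$

We finish with two examples. The first satisfies all the hypotheses of [3], and yet the test (3.1) accepts a maximizer of $f$.

**Example 4.3.** Let $C=[-1,1]$ and $f(x)=\max\{0,Lx\}$ with $L\ge3$, so that $f_*=0$. Take $\sigma=2$ and $\epsilon_k=2^{-k-2}$, and choose $p_k$ so that $\delta_k<\epsilon_k$. Start from $x_0=0$ with the cut $h_0(x)=\min\{Lx,-Lx\}$. Then

$$\Phi_0(x)=-\frac1{p_0}\ln\cosh(p_0Lx),$$

and $x_1=1$ is an exact minimizer of $\Phi_0$ over $C$. At $x_1$ take the cut $h_1(x)=\min\{Lx,Lx\}$. Then $\psi_1(x)=Lx$ and $m_0=m_1=-L$.

By (3.2), both $v_0$ and $v_1$ lie in $[-L,-L+\frac12]$. So (3.1) holds at $k=1$, and the algorithm returns $x_1$. However,

$$f(x_1)-f_*=L>\sigma\qquad\text{and}\qquad|\Phi_0(x_1)-f_*|\ge L-\tfrac12>\sigma.$$

In particular, (4.2) fails.

The second example shows that the bound on the slopes, although superfluous in Theorem 3.1, cannot be omitted from Theorem 4.1 or Corollary 4.2.

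**Example 4.4.** Let $C=[0,1]$ and $f=0$, and use the cuts $h_k(x)=-2^{k+3}|x-x_k|$. Take $\sigma=\frac12$ and $\epsilon_0\le\frac12$, with $\epsilon_k\to0$. The set $\{h_k>-1\}$ is an interval of length $2^{-k-2}$. These lengths add up to at most $\frac12$, so the intervals do not cover $C$, and $m_k\le-1$ for every $k$.

By (3.2), $v_{k-1}\le-1+\eta_{k-1}$, so $v_k$ does not tend to $f_*=0$. The left side of (4.3) is at least $1>\sigma$. Since $\Phi_k(x_k)\ge0$, the left side of (4.1) is at least $1-\eta_{k-1}>\sigma-1/k$. Hence neither test is ever met.
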